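\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ent}{\mathrm H}
\newcommand{\MI}{\mathrm I}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\bt}{\mathbf t}

\begin{document}

\title[Error rates for constrained exponential random graphs]{Optimal error rates, up to logarithms, for edge-constrained exponential random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a power of $\log N$, the worst-case error of the variational formula for the normalization constant of an $N$-vertex exponential random graph with finitely many fixed subgraph statistics and a constraint on the edge density. The error is $B/N$ for parameters of total size at most $B$, where $B\ge1$. It is $B/N+\min\{B^2/N,N^{-1/2}\}$ when the energy is any $B$-Lipschitz function of the subgraph densities. The constraint does not have to be relaxed.
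\end{abstract}

\maketitle

\section{Introduction}
An exponential random graph weights networks according to a few subgraph densities, and most quantitative questions about it pass through its normalization constant. Fix finite simple graphs $H_1,\dots,H_s$, the first of which is a single edge. A graphon is a symmetric measurable function $U:\Omega^2\to[0,1]$ on a probability space $\Omega$. Its subgraph densities and its entropy are
\begin{equation}
t(H,U)=\int\prod_{ij\in E(H)}U(x_i,x_j)\prod_{i\in V(H)}dx_i,\qquad S(U)=\frac12\iint h(U),
\end{equation}
where $h(p)=-p\log p-(1-p)\log(1-p)$. Put $\tau(U)=(t(H_i,U))_{i\le s}$. A \emph{weighted graph} is a symmetric matrix in $[0,1]^{N\times N}$ with zero diagonal, viewed as a graphon on $[N]$ with the uniform measure. Those with entries in $\{0,1\}$ form the set $\mathcal G_N$ of simple graphs.

For an energy $f:[0,1]^s\to\R$ and a constraint set $K\subset\R^s$, the conditional normalization constant is
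\begin{equation}
\psi_N(K)=\frac1{N^2}\log\sum_{G\in\mathcal G_N:\ \tau(G)\in K}\exp\left(N^2f(\tau(G))\right).
\end{equation}
Throughout, $B\ge1$ is a Lipschitz constant for $f$ in the supremum norm. The usual exponential family has $f(\bt)=\sum_i\zeta_it_i$, and one may take $B=1+\sum_i|\zeta_i|$. The constrained model of Kenyon and Yin \cite{KY} has
\[
K=K_{e,t}=\{\bt:|t_1-e|\le t\}.
\]
The natural approximations to $\psi_N(K)$ are
\begin{equation}
\Psi(K)=\sup\{f(\tau(U))+S(U):\ U\text{ a graphon},\ \tau(U)\in K\}
\end{equation}
and $\Psi_N(K)$, the same supremum over weighted graphs. Clearly $\Psi_N\le\Psi$.

Limit formulas of this kind were derived by Chatterjee and Diaconis \cite{CD} and by Kenyon and Yin \cite{KY} from the large deviation principle of Chatterjee and Varadhan \cite{CV}. An explicit rate is needed as soon as the parameters grow with $N$. Chatterjee and Dembo \cite{CD1} obtained a polynomial rate without constraints, and Yin \cite{Y} extended it to $K_{e,t}$. Her bound changes $t$ by a multiple of $N^{-1/\kappa}$, with $\kappa>8$, and its error is larger than $B^{8/5}N^{-1/5}$. The work of Eldan \cite{El} and Augeri \cite{Au} later reduced the unconstrained error to $O(BN^{-1/2})$. This is the best published bound known to us that covers all subgraphs and all parameters.

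We show that for linear $f$, and for any $K_{e,t}$ satisfied by some graph on $N$ vertices, the error is at most $B/N$ times a power of $\log N$, with $t$ unchanged. For Lipschitz $f$ the corresponding rate has three regimes:
\begin{equation}\label{rate}
\frac BN+\min\left\{\frac{B^2}N,\frac1{\sqrt N}\right\}\asymp
\begin{cases}B^2/N,&1\le B\le N^{1/4},\\ N^{-1/2},&N^{1/4}\le B\le N^{1/2},\\ B/N,&B\ge N^{1/2}.\end{cases}
\end{equation}
These are the bounds of Theorem \ref{main}. Theorem \ref{sharp} shows that both rates are attained when the statistics are the edge, the triangle and the four-cycle. Theorem \ref{general} treats arbitrary constraint sets, at the price of enlarging them slightly. All the upper bounds rest on Theorem \ref{sim}, which replaces the correlations of a random graph by a graphon. The method is specific to subgraph densities, and we have not optimized the logarithms.

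\section{Overview of the bounds of Yin and Augeri}
Below, $c$ and $C$ are positive constants depending only on $H_1,\dots,H_s$, and $N$ is large in terms of these graphs. We write $\tO(a)$ for a quantity of size at most $a(\log N)^C$. The two theorems in this section are quoted for comparison and are not used in the proofs.

\begin{theorem}[Theorem 4.1 in \cite{Y}]\label{yin}
Let $f$ be linear, $B=1+\sum_i|\zeta_i|$, $t>0$ and $\kappa>8$. For some $\delta$ of order $N^{-1/\kappa}$, and with constants that may also depend on $e$,
\begin{multline*}
\Psi_N(K_{e,t-\delta})-CBN^{-1/2}\le\psi_N(K_{e,t})\le\Psi_N(K_{e,t+\delta})\\
+CB^{8/5}N^{\frac{8-\kappa}{5\kappa}}(\log N)^{1/5}\Big(1+\frac{\log B}{\log N}\Big)+CB^2N^{\frac{2-\kappa}{2\kappa}}.
\end{multline*}
\end{theorem}

Yin replaces the constraint by a smooth penalty and covers the set of gradients by a net, following \cite{CD1}. Later work measures the set of gradients by its mean width.

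\begin{theorem}[Theorem 2.6 in \cite{Au}]
Let $F:\R^n\to\R$ be continuously differentiable and let $\varepsilon$ be uniform on $\{-1,1\}^n$. With a universal constant $C$,
\[
\log\sum_{x\in\{0,1\}^n}e^{F(x)}\le\sup_{x\in[0,1]^n}\Big(F(x)+\sum_ih(x_i)\Big)+C\,\E\sup_{x\in[0,1]^n}\varepsilon\cdot\nabla F(x).
\]
\end{theorem}

For exponential random graphs the last term is $O(BN^{3/2})$; see \cite{El}. This gives the rate $BN^{-1/2}$. The companion result \cite[Theorem 2.12]{Au} handles a one-sided constraint on a density after relaxing it by $O(N^{-1/2})$. The width has order $N^{3/2}$ already for triangles, so a better rate requires another argument.

The first break in \eqref{rate} has a known antecedent. Neeman, Radin and Sadun \cite{NRS} proved that, at a fixed edge count, deficits in the triangle density much larger than $N^{-3/4}$ behave like large deviations. They conjectured a transition at that scale, and our example for the term $N^{-1/2}$ is located there.

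\section{Nonlinear large deviations under entropic independence}
We write $\Ent$, $\MI$ and $\KL$ for entropy, mutual information and relative entropy. Pairs of vertices are denoted by $\alpha$ or $xy$, and $\E_x$ is the average over $x\in[N]$. Norms and inner products of matrices are those of kernels on the probability space $[N]$. A random graph $X$ with law $P$ is \emph{$\Lambda$-independent} if
\begin{equation}\label{EI}
\sum_\alpha\KL(Q_\alpha\|P_\alpha)\le\Lambda\,\KL(Q\|P)\quad\text{for all }Q\ll P,
\end{equation}
where $P_\alpha$ and $Q_\alpha$ are marginals. This is the entropic independence of Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV}.

\begin{theorem}\label{sim}
Let $1/N\le\eta\le1$, and let $X$ be an $\eta N$-independent random graph on $[N]$. Put
\[
M=\E X,\qquad D=S(M)-\Ent(X)/N^2,\qquad d=\E\tau(X)-\tau(M).
\]
Then $d=\tO(\eta+\sqrt{\eta D})$. Moreover, let $J\ge1$ and $J\eta\le\delta\le1$, and suppose that either $J=1$ or $J^2\eta D\le\delta^{3/2}$. Then some graphon $U$ satisfies
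\begin{equation}\label{simeq}
\tau(U)=\tau(M)+Jd+\tO(\delta),\qquad S(U)\ge S(M)-\tO\big(J^2\eta D/\delta+\sqrt\delta\big).
\end{equation}
\end{theorem}

Mean-field arguments usually show that $d$ is small and use $M$ as the competitor. Here $d$ may have order $N^{-1/2}$, so we reproduce it instead. We first show that only correlations within triples of vertices matter. We then imitate these correlations with a few heavy vertices, and finally choose those vertices so that their sampling errors cancel.

Several ingredients have precedents. Decompositions into nearly independent measures appear in \cite{El,Aus}. Approximating a gradient by a few rows is in the spirit of the low-complexity condition of \cite{CD1}. Conditioning on random vertices is a form of the pinning method \cite{Mo,RT}, which was applied to free energies in \cite{JKR}. Lemma \ref{round} is a randomized form of the Shapley--Folkman lemma \cite{St}.

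The first lemma makes Theorem \ref{sim} applicable to any random graph, and leaves a multiple of $D$ to spend.

\begin{lemma}\label{decomp}
Let $X$ be any random graph on $[N]$. For each $u\in(0,1/2]$, its law can be written as a finite mixture of $(1/u)$-independent laws, in such a way that the averages $S_u$ and $D_u$ of $S(M)$ and $D$ over the components satisfy
\[
\Ent(X)/N^2\le2\int_0^{1/2}(S_u-D_u/3)\,du.
\]
\end{lemma}

\begin{proof}
Minimize $\MI(X;Z)+u\sum_\alpha\Ent(X_\alpha|Z)$ over finite-valued $Z$. Up to a constant, this is the average of a continuous function of the conditional laws. The minimum is therefore attained, by Carath\'eodory's theorem and compactness. Take the conditional laws of a minimizer as the components. Splitting one of them as $P=\epsilon Q+(1-\epsilon)Q'$ changes the functional by a positive multiple of
\[
\epsilon\Big(\KL(Q\|P)-u\sum_\alpha\KL(Q_\alpha\|P_\alpha)\Big)+O(\epsilon^2).
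\]
Letting $\epsilon\to0$ proves \eqref{EI} with $\Lambda=1/u$.

Write the minimum as $u\Ent(X)+N^2g(u)$. On $[0,1]$ the function $g$ is concave, Lipschitz and nonnegative, and $g(0)=0$. Wherever it is differentiable,
\[
S_u-\Ent(X)/N^2=g'(u),\qquad D_u=g(u)+(1-u)g'(u).
\]
Concavity gives $g\le2g(1/2)$. Hence $\int_0^{1/2}D_u\,du=2\int_0^{1/2}g+\frac12g(1/2)\le3\int_0^{1/2}g'$.
\end{proof}

For the rest of the section $X$ is as in Theorem \ref{sim}. Put $\Lambda=\eta N$, $A=X-M$ and $\sigma_\alpha=M_\alpha(1-M_\alpha)$. For any $Z$ and any fixed vector $w$,
\begin{gather}
\sum_\alpha\MI(X_\alpha;Z)\le\Lambda\,\MI(X;Z),\label{info}\\
\log\E\exp\Big(\sum_\alpha w_\alpha A_\alpha\Big)\le\frac\Lambda8\sum_\alpha w_\alpha^2,\label{subg}\\
\operatorname{Cov}(X)\preceq\Lambda\operatorname{diag}(\sigma).\label{cov}
\end{gather}
The first inequality follows by averaging \eqref{EI} over conditional laws. The second follows from the Gibbs variational principle and Pinsker's inequality. The third follows by taking $Q=(1+\epsilon\sum w_\alpha A_\alpha)P$ and letting $\epsilon\to0$.

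Let $H$ be one of the $H_i$. Then $t(H,X)=\sum_{F\subset E(H)}t_F$, where $t_F$ is the density with $A$ on the edges of $F$ and $M$ on the other edges.

\begin{lemma}\label{four}
If $F$ touches at least four vertices, then $\E t_F=\tO(\eta)$.
\end{lemma}

\begin{proof}
Call a symmetric random matrix $W$ with entries in $[-1,1]$ \emph{tame} if $\log\E e^{\langle W,w\rangle}\le\eta\|w\|_2^2/(4N)$ for every fixed $w$. The matrix $A$ is tame by \eqref{subg}, and conditional expectations of tame matrices are tame. For tame $W$ and finite-valued $Z$,
\begin{equation}\label{tame}
\E\|W\|_{\rm op}^2\le C\eta,\qquad\E\|\E[W|Z]\|_2^2\le\eta\,\Ent(Z)/N.
\end{equation}
The first bound is the usual union bound over a net of size $C^N$. The second follows from Jensen's inequality on each event $\{Z=z\}$, after optimizing in $w$.

Place jointly distributed tame matrices $W_{ij}$ on the edges of $F$, with $\E\|W_{ij}\|_2^2\le\theta^2$. We claim that if $\theta^2\ge C_1\eta\log N$, then $\theta$ can be halved while the expected density changes by $O(\eta\log N)$. This proves the lemma. Indeed, we start from $\theta=1$ and stop after $O(\log N)$ halvings, and the expected density is at most $\theta^2$ in absolute value because $F$ has at least two edges.

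Fix an edge of $F$, say $12$. Let $\Pi$ be the product over the other edges of $H$, and let $\nabla(x_1,x_2)$ be its average over the other variables. The density is $\langle W_{12},\nabla\rangle$. Form $\widehat\nabla$ by averaging each other variable over its own independent uniform sample of size $k$. Hoeffding's decomposition gives
\[
\E\|\widehat\nabla-\nabla\|_2^2\le k^{-1}\sum_{l\ne1,2}\E\|\Pi_l\|_2^2+k^{-2}\E\|\Pi\|_2^2,
\]
where $\Pi_l$ is the average of $\Pi$ with $x_1,x_2,x_l$ fixed. Some edge $ij\in F$ has $j\notin\{1,2,l\}$. Integrating over $x_j$ first applies $W_{ij}$ to a bounded function that does not depend on $x_i$. Hence $\|\Pi_l\|_2\le\|W_{ij}\|_{\rm op}$, and the right side is at most $C(\eta/k+\theta^2/k^2)$.

Let $Z$ record the samples and the corresponding rows of all the $W_{ij}$, rounded to multiples of $1/N$. Then $\Ent(Z)\le CkN\log N$, and $Z$ determines $\widehat\nabla$ up to $O(1/N)$. Take $k=\lfloor\theta^2/(C_1\eta\log N)\rfloor$ and replace $W_{12}$ by $\E[W_{12}|Z]$. For large $C_1$, its mean square is at most $\theta^2/4$ by \eqref{tame}. The expected density changes by at most
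\[
C\theta\big(\sqrt{\eta/k}+\theta/k+1/N\big)=O(\eta\log N).
\]
Treating the edges of $F$ in turn proves the claim.
\end{proof}

Call a pair \emph{live} if $\sigma_\alpha\ge1/N$. A live pair has $h(M_\alpha)\le C\sigma_\alpha\log N$. Define
\[
\gamma_x(y,z)=\frac{\E A_{xy}A_{xz}}{\sigma_{xy}\sigma_{xz}},\qquad
\gamma(x,y,z)=\frac{\E A_{xy}A_{xz}A_{yz}}{\sigma_{xy}\sigma_{xz}\sigma_{yz}},
\]
with value zero unless the vertices are distinct and the pairs involved are live. We will assign each triple to one of its three sides. Let $\gamma(x,y;z)$ equal $\gamma(x,y,z)$ if the triple is assigned to $xy$, and zero otherwise. With $\rho(r)=r^2/(1+|r|)$, the \emph{loads} of $\gamma$ are
\begin{gather*}
\ell_1(x,y)=\E_z\sigma_{xz}\rho(\gamma_x(y,z)),\qquad
\ell_2(x,y)=\E_z\sigma_{xz}\sigma_{yz}\rho(\gamma(x,y;z)),\\
\ell_3(z)=\E_{x,y}\sigma_{xy}\sigma_{xz}\sigma_{yz}\rho(\gamma(x,y;z)).
\end{gather*}
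The \emph{mean load} is $\E_{x,y}\sigma_{xy}(\ell_1+\ell_2)+\E_z\ell_3$.

\begin{lemma}\label{three}
For a suitable assignment, every load is $O(\eta\log N)$ and the mean load is $O(\eta D)$.
\end{lemma}

\begin{proof}
For two laws put $\iota=\sum(\sqrt\pi-\sqrt{\pi_0})^2\le\KL(\pi\|\pi_0)$. If $|G|\le1$ and $G$ has mean zero and variance $v$ under $\pi_0$, then $|\pi(G)|\le2\sqrt{v\iota}+\iota$. Therefore
\begin{equation}\label{hell}
v\,\rho(\pi(G)/v)\le16\iota.
\end{equation}
We use this with $\pi$ the law of two or three edges, $\pi_0$ the product of its marginals, and $G$ the product of the centered edges.

Taking $Z=X_{xy}$ in \eqref{info} now bounds $\ell_1$. For a triple,
\begin{equation}\label{tc}
\KL(\pi\|\pi_0)=\MI(X_{xy};X_{xz},X_{yz})+\MI(X_{xz};X_{yz}).
\end{equation}
Applying \eqref{info} to the row $X_z$ and to its single entries bounds $\ell_3$.

Next let $E$ be a nonempty set of live pairs. For each vertex, apply \eqref{info} with $Z$ the entries of $X$ on the pairs of $E$ at that vertex. The sum of \eqref{tc} over triples with all sides in $E$ is then at most $C\Lambda\log N\sum_{\alpha\in E}\sigma_\alpha$. So for some $\alpha\in E$, those among these triples that contain $\alpha$ contribute at most $C\Lambda\sigma_\alpha\log N$. Assign them to $\alpha$ and delete $\alpha$ from $E$. Starting from all live pairs and repeating bounds $\ell_2$.

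For the mean load it suffices to show that the average of $\iota$ over triples is $O(\eta D)$. Let $T$ be a uniform set of $j$ vertices and let $X_T$ be their rows. Let $q_j$ be the average of $\Ent(X_\alpha|X_T)$ over $T$ and over pairs $\alpha$ disjoint from $T$. Then $q_j-q_{j+1}$ is the average of $\MI(X_{xy};X_z|X_T)$ over distinct $x,y,z\notin T$, so $q_j$ is nonincreasing. The chain rule gives $\Ent(X)\le\sum_j(N-1-j)q_j$, and hence $q_0-q_{\lfloor N/2\rfloor}\le CD$. Choose $j<N/2$ with $q_j-q_{j+1}\le CD/N$.

Fix $T$. Given $X$, let $Y$ have independent Bernoulli edges with means $\E[X_\alpha|X_T]$. By convexity and the conditional form of \eqref{tc}, the relative entropy of an $X$-triple outside $T$ with respect to the corresponding $Y$-triple is $O(D/N)$ on average. Let $Y_z$ be the row of $z$ outside $T$. Then $(Y_{xy},Y_z)$ has the law of $(X_{xy},Y_z)$, and
\[
\sum_\alpha\MI(X_\alpha;Y_z)\le\Lambda\,\MI(X;Y_z)\le\Lambda\sum_{x\notin T}\MI(X_{xz};X_T).
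\]
The right side averages to at most $\Lambda N(q_0-q_j)$. By \eqref{tc}, the relative entropy of a $Y$-triple with respect to $\pi_0$ is thus $O(\eta D)$ on average. The triangle inequality for $\sqrt\iota$ completes the proof.
\end{proof}

\begin{lemma}\label{round}
Let $\nu_1,\dots,\nu_k$ be probability measures on a finite set, and let $\Theta_1,\dots,\Theta_k$ be $\R^r$-valued functions on it. There are random probability measures $\nu_i'$, with at most $k+r$ atoms in total, such that $\E\nu_i'=\nu_i$ and $\sum_i\nu_i'(\Theta_i)=\sum_i\nu_i(\Theta_i)$. If $k>r$, at least one of them is a point mass.
\end{lemma}

\begin{proof}
The tuples with the prescribed sum form a polytope given by nonnegativity and $k+r$ equations. Write $(\nu_i)$ as an average of its vertices.
\end{proof}

\noindent\textit{Proof of the bound on $d$.}
Single edges $F$ have $\E t_F=0$. By Lemma \ref{four}, only two-edge paths and triangles remain. Coinciding vertices and pairs that are not live contribute $O(1/N)$. Thus
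\begin{equation}\label{Tgamma}
d=\mathcal T(\gamma)+\tO(\eta).
\end{equation}
Here $\mathcal T(\gamma)$ is the sum of the $t_F$ over such paths and triangles, with the product over $F$ replaced by
\[
\sigma_{xy}\sigma_{xz}\gamma_x(y,z)\quad\text{or}\quad
\sigma_{xy}\sigma_{xz}\sigma_{yz}\big(\gamma(x,y;z)+\gamma(y,z;x)+\gamma(z,x;y)\big).
\]
The map $\mathcal T$ is linear, and is bounded by a constant times the $L^1$ norms of these arrays. Since $|r|\le\sqrt{2\rho(r)}+2\rho(r)$, Lemma \ref{three} gives $\mathcal T(\gamma)=O(\sqrt{\eta D})$.\qed

\medskip
\noindent\textit{Proof of \eqref{simeq}.}
Put $L=(\log N)^2$ and $\epsilon=J^2\eta D$. Replace $\delta$ by a power of $4$ between $L^5\delta$ and $4L^5\delta$, so that now $J\eta\le\delta/L^5$. We may assume $\delta\le L^{-2}$, since otherwise $U=M$ works by the bound on $d$.

\smallskip
\noindent\textit{Step 1: truncation.}
The array $J\gamma$ has mean load $O(\epsilon)$. Set to zero all entries contributing to a load above $\delta/L^3$, deleting the row and the column together in the case of $\gamma_x$. If $J=1$ there are no such entries. Otherwise $\epsilon\le\delta^{3/2}$. A load $\ell$ accounts for $L^1$ mass $O(\sqrt\ell+\ell)$, so $\mathcal T$ changes by $\tO(\epsilon/\sqrt\delta)=\tO(\delta)$. From now on $\ell_1,\ell_2,\ell_3\le\delta/L^3$ are the loads of the resulting array.

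A \emph{level} is a power of $2$ in $[\sqrt\delta,2/L]$. Let $m(x,y)$ be the least level that is at least $L^2\ell_1(x,y)/\delta$, and define $m(z)$ in the same way from $\ell_3(z)$. Delete all entries that violate
\[
|J\gamma_x(y,z)|\le\max\{m(x,y),m(x,z)\}/L,\qquad|J\gamma(x,y;z)|\le m(z)/L,
\]
and call the result $\widehat\gamma$. We have $|r|\le2\rho(r)/\theta$ when $|r|>\theta$ and $\theta\le1$. Hence the entries just deleted have weighted $L^1$ mass at most $2\delta/L$ in each row of $\gamma_x$, and also in each slice $\gamma(\cdot,\cdot;z)$. In particular,
\begin{equation}\label{target}
\mathcal T(\widehat\gamma)=Jd+\tO(\delta).
\end{equation}

\smallskip
\noindent\textit{Step 2: a factorization.}
Fix $x$, and index matrices by those $y$ for which $xy$ is live, in order of nonincreasing $m(x,y)$. Put
\[
\mathbf C_{yz}=\frac{4\sqrt{\sigma_{xy}\sigma_{xz}}}{\delta N}\,\widehat\gamma_x(y,z).
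\]
The first deletion passed to a principal submatrix, and the second is controlled by the Schur test. So \eqref{cov} shows that $\mathbf C$ has ordinary spectral norm at most $4(J\eta+2\delta/L)/\delta\le1/2$. Take the Cholesky factorization $I+\mathbf C=(I+\mathbf B)(I+\mathbf B)^{\mathsf T}$ with $\mathbf B$ lower triangular, and write $\mathbf B_{yz}=\sqrt{\sigma_{xy}\sigma_{xz}}\,b_x(y,z)/(\delta N)$. Extend $b_x$ by zero. Then
\begin{equation}\label{chol}
b_x(y,y')+b_x(y',y)+\delta^{-1}\E_z\sigma_{xz}b_x(y,z)b_x(y',z)=4\widehat\gamma_x(y,y').
\end{equation}

The leading blocks of $I+\mathbf B$ have inverses of norm at most $\sqrt2$. Thus the off-diagonal part $\beta$ of row $y$ of $\mathbf B$ has Euclidean length $|\beta|\le\sqrt2|\mathbf C_y|$, where $\mathbf C_y$ is row $y$ of $\mathbf C$. Also $(1+\mathbf B_{yy})^2=1-|\beta|^2$. So row $y$ of $\mathbf B$ has length at most $2|\mathbf C_y|$. Since $\mathbf B=\mathbf C-(I+\mathbf B)\mathbf B^{\mathsf T}$, column $y$ has length at most $4|\mathbf C_y|$. This gives the first of the bounds
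\begin{equation}\label{bbound}
\E_z\sigma_{xz}\big(b_x(y,z)^2+b_x(z,y)^2\big)\le C\ell_1(x,y),\qquad|b_x(y,z)|\le Cm(x,z)/L.
\end{equation}
The second follows from the first, \eqref{chol} and Cauchy--Schwarz, because $b_x(y,z)\ne0$ implies $m(x,y)\le m(x,z)$.

\smallskip
\noindent\textit{Step 3: the kernel.}
The vertex space has three parts, and each point has a label in $[N]$.
\begin{itemize}
\item For each level $m$ there are $m^2/\delta$ \emph{hubs} of type 1 and as many of type 2. Such a hub $i$ is an atom of mass $\omega_i=\delta/m$, with a label $z_i$ to be chosen. Thus $\sum_i\omega_i\le8/L$ and $\sum_i\omega_i^2=O(\delta\log N)$.
\item The \emph{bulk} has mass $1/2$ and uniform labels.
\item The \emph{reservoir} has the remaining mass, at least $1/4$, and uniform labels.
\end{itemize}
A hub of level $m$ is \emph{active} for $x$ if $xz_i$ is live and $m$ equals $m(x,z_i)$ for type 1, or $m(z_i)$ for type 2. A bulk point $p$ with label $x$ has three more independent coordinates for each hub: a uniform sign, and variables $a_i(p)$ and $a_i'(p)$. These two variables have the law of $\mathrm{Bernoulli}(M_{xz_i})-M_{xz_i}$ if the hub is active for $x$, and are zero otherwise. We call these coordinates the noise.

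The weight between two points is the entry of $M$ at their labels, with two additions. Between a bulk point $p$ and hub $i$ we add $a_i(p)$. Between bulk points $p,q$ with labels $x,y$ we add $\sum_iR_i(p,q)$. The \emph{response} $R_i$ of a type 1 hub is $u_i(p,q)+u_i(q,p)$, where
\[
u_i(p,q)=m^{-1}\sigma_{xy}\,b_x(y,z_i)\,\big(a_i(p)-a_i'(p)\big).
\]
For type 2 it is
\[
R_i(p,q)=8m^{-1}\sigma_{xy}\,\widehat\gamma(x,y;z_i)\,a_i(p)a_i(q)\,\mathbf 1\{\text{the $i$th signs of $p$ and $q$ differ}\}.
\]
The weights may leave $[0,1]$, and we clip them only in Step 6. Whatever the label $z_i$,
\begin{equation}\label{Rbound}
|R_i|\le C\sigma_{xy}/L,\qquad\|R_i\|_2^2\le C\omega_i,\qquad\max_x\E_y\max_{\rm noise}u_i^2\le C\omega_i.
\end{equation}

Let the labels $z_i$ be independent with laws $\nu_i$, which are uniform at first. For live $xy$, let $v_i(x,y)$ be the mean of $R_i^2/\sigma_{xy}^2$ over $z_i$ and the noise, and put $V=\sum_iv_i$. For uniform laws,
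\begin{equation}\label{Vbound}
V(x,y)\le C\big(\ell_1(x,y)+\ell_1(y,x)+\ell_2(x,y)\big)/\delta\le C/L^3.
\end{equation}
As long as $V=O(1/L)$, Bernstein's inequality shows that $|\sum_iR_i|\le\sigma_{xy}$ with probability $1-O(e^{-cL})$, for all labels $x,y$. In particular, every fixed moment of the weights is then bounded.

Consider a product of responses of hub $i$ on distinct edges of $H$, when no vertex of $H$ sits at that hub. Two rules follow from \eqref{Rbound}.
\begin{itemize}
\item For type 2, the mean over the noise vanishes unless these edges form a bipartite graph with no vertex of degree one. They then contain a cycle of length at least four, so the product has $L^1$ norm $O(\|R_i\|_2^4)=O(\omega_i^2)$.
\item For type 1, regard $u_i(p,q)$ as an edge directed from $p$ to $q$. By symmetry of $a_i-a_i'$, the mean vanishes unless all out-degrees are even. The edges then split into \emph{forks}, that is, pairs with a common tail. A fork has $L^1$ norm $O(\omega_i)$. The product of two edge-disjoint forks, of hubs $i$ and $j$, has norm $O(\omega_i\omega_j)$. Indeed, their union has no directed cycle and has in-degrees at most two, so we can integrate out the sinks in turn using Cauchy--Schwarz.
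\end{itemize}
In any case, a product of two responses of hub $i$ has $L^1$ norm $O(\omega_i)$.

\smallskip
\noindent\textit{Step 4: the expected densities.}
Let $\Phi$ be the expected value of $\tau$ for this kernel. We claim that for uniform $\nu_i$,
\begin{equation}\label{mean}
\Phi=\tau(M)+\mathcal T(\widehat\gamma)+\tO(\delta).
\end{equation}
Place the vertices of $H$ independently in the space. The event that some hub is hit twice contributes $\tO(\delta)$. Off this event, the labels of the vertices are independent and uniform. Given the labels and the positions (bulk, reservoir or a specified hub), the additions to $M$ are sums over the hubs of independent centered vectors. We expand their moments in cumulants, which are additive over the hubs.

Fix a set $F$ of edges. Its cumulant is bounded, by \eqref{Rbound} and \eqref{Vbound}. By the two rules, a hub that is not hit contributes $O(\omega_i^2)$ in $L^1$, except when $F$ is a single fork. A hub is hit with probability $O(\omega_i)$, so its terms with two or more responses also contribute $O(\omega_i^2)$. Its terms with no response vanish. Therefore, up to a bounded remainder of $L^1$ norm $\tO(\delta)$, only three contributions remain.
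\begin{enumerate}
\item $F=\{xy,xy'\}$ lies in the bulk. The forks of all hubs give
\[
2\delta^{-1}\sigma_{xy}\sigma_{xy'}\E_z\sigma_{xz}b_x(y,z)b_x(y',z).
\]
\item $F=\{xy,xz\}$, with $x,y$ in the bulk and $z$ at a type 1 hub of level $m=m(x,z)$. This gives $m^{-1}\sigma_{xy}\sigma_{xz}b_x(y,z)$.
\item $F$ is a triangle, with $x,y$ in the bulk and $z$ at a type 2 hub of level $m=m(z)$. This gives $4m^{-1}\sigma_{xy}\sigma_{xz}\sigma_{yz}\widehat\gamma(x,y;z)$.
\end{enumerate}
Each has squared $L^2$ norm $\tO(\delta)$. For (1) this follows from \eqref{chol} and \eqref{bbound}. For (2) and (3) the squared norm is $O(\sum_i\omega_i\|R_i\|_2^2)$. Every cumulant thus has $L^2$ norm $\tO(\sqrt\delta)$, and products of two or more cumulants contribute $\tO(\delta)$.

Now average over the positions. The bulk has mass $1/2$, and the hubs of one type and level $m$ have total mass $m$. By \eqref{chol}, (1) and (2) combine to $\sigma_{xy}\sigma_{xy'}\widehat\gamma_x(y,y')$, while (3) gives the triangle array of $\widehat\gamma$. This proves \eqref{mean}.

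\smallskip
\noindent\textit{Step 5: fixing most of the labels.}
We use the integral defining $\tau$ also when the total mass is not one. Let $\phi(z)$ be the derivative of $\Phi$ with respect to the reservoir mass at label $z$. To \emph{scale} a hub by $\lambda\in[0,1]$ is to multiply its mass and its response by $\lambda$. Suppose a set $\mathcal I$ of $O(\log N)$ hubs, with given labels and scales, is added to a configuration with $V=O(1/L)$. Then $\Phi$ changes by
\begin{equation}\label{add}
\sum_{i\in\mathcal I}\big(\lambda_i\omega_i\phi(z_i)+\lambda_i^2\Gamma_i(z_i)\big)+\tO\Big(\big(\textstyle\sum_{i\in\mathcal I}\omega_i\big)^2\Big),
\end{equation}
where $\phi=O(1)$ and $\Gamma_i=O(\omega_i)$. Here $\Gamma_i$ collects the terms with one vertex at hub $i$ and one response of it, and the terms with no vertex there and one fork. By the rules in Step 3, every other nonzero term in the expansion carries two factors $\omega$. An expansion of the same form holds for each $\phi(z)$. It also holds for $S_0$, the expected entropy of the kernel without its two additions.

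Treat the levels one at a time. While more than $s$ hubs of the level have laws that are not point masses, take $s+1$ of them. Apply Lemma \ref{round} with $\Theta_i=\omega_i\phi+\Gamma_i$, computed in the configuration without these hubs. Afterwards apply the lemma once more to the remaining ones. The laws $\nu_i$ evolve as martingales. At the end, the laws that are not point masses have $O(1)$ atoms per level.

With probability $1-o(1)$ we have $V=O(1/L)$ throughout. To see this, put $w_i=cL^2v_i(x,y)\in[0,1]$. The product $\prod_i(1+w_i)^{1/(s+1)}$ is concave in any $s+1$ of its variables, so it is a supermartingale. It starts at $O(1)$ by \eqref{Vbound}, and it is at least $2^{L/(s+1)}$ when $\sum_iw_i\ge L$. The maximal inequality and a union bound over $x,y$ prove the assertion. We stop the process if it fails.

By \eqref{add}, a round changes $\Phi$ by $\tO(\omega_i^2)$, so the total change is $\tO(\delta)$. A round changes $S_0$ and each $\phi(z)$ by a martingale increment of size $O(\omega_i)$, plus $\tO(\omega_i^2)$. By Azuma's inequality, with probability $1-o(1)$ they all end within $\tO(\sqrt\delta)$ of their initial values. Initially $S_0=S(M)+\tO(\delta)$.

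Let $\bar\phi(z)\in\R^{s+1}$ be the initial value of $(1,\phi(z))$, and put
\[
\Sigma=L^2\delta I+\E_z\bar\phi(z)\bar\phi(z)^{\mathsf T},\qquad\chi(z)=\bar\phi(z)^{\mathsf T}\Sigma^{-1}\bar\phi(z).
\]
Then $\E_z\chi\le s+1$. The left sides below are nonnegative and linear in the $\nu_i$. By Markov's inequality, we can choose an outcome that has all the properties above and satisfies
\begin{gather}
\sum_i\omega_i^2\nu_i(\chi)=O(\delta\log N),\label{lev}\\
\E_{x,y}\sigma_{xy}V(x,y)+\sum_i\omega_i\,\E_{z_i\sim\nu_i}\E_x\,h(M_{xz_i})\mathbf 1\{i\text{ active for }x\}=\tO(\epsilon/\delta+\sqrt\delta).\label{loss}
\end{gather}
For \eqref{loss} we used \eqref{Vbound}, and the fact that the second term starts at no more than $C\log N\,\E_{x,z}\sigma_{xz}m(x,z)+\E_zm(z)$.

\smallskip
\noindent\textit{Step 6: the remaining labels.}
Replace each remaining hub, with law $\sum_jp_j\delta_{z_j}$, by separate hubs with labels $z_j$ and scales $\sqrt{p_j}$. This preserves $V$ and the terms $\Gamma_i$ in \eqref{add}. The unscaled masses of these hubs sum to $O(\sqrt\delta)$, since there are $O(1)$ of them per level. Hence the total mass and $\Phi$ together change by $w+\tO(\delta)$, where
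\[
w=\sum\omega_i(\sqrt{p_j}-p_j)\bar\phi(z_j).
\]
The sum has $O(\log N)$ terms, so \eqref{lev} and Cauchy--Schwarz give $|\Sigma^{-1/2}w|\le C\sqrt{L\delta}$. Put $\xi(z)=w^{\mathsf T}\Sigma^{-1}\bar\phi(z)$. Then
\[
\|\xi\|_2\le C\sqrt{L\delta},\qquad\|\xi\|_\infty\le C/\sqrt L\le1/4,\qquad\E_z\xi\bar\phi=w-L^2\delta\Sigma^{-1}w=w+\tO(\delta).
\]
Subtract $\xi(z)/N$ from the reservoir mass at each label $z$. This cancels $w$ up to $\tO(\delta)$. Finally, normalize the total mass and clip the weights to $[0,1]$. Clipping changes the densities by $O(1/N)$, by the Bernstein bound. The resulting graphon $U$ satisfies the first half of \eqref{simeq}, by \eqref{target} and \eqref{mean}.

For the entropy, note that for live $\alpha$ and every real $r$,
\[
h\big(\operatorname{clip}(M_\alpha+r)\big)\ge h(M_\alpha)+h'(M_\alpha)r-r^2/\sigma_\alpha.
\]
When $M_\alpha+r\in[0,1]$ this is the bound of relative entropy by chi-square, and otherwise the right side is nonpositive. The responses are centered, so the bulk loses at most the first term of \eqref{loss}. The pairs joining hubs to the bulk lose at most the second term. The changes of mass in this step cost $\tO(\sqrt\delta)$. This proves the second half of \eqref{simeq}.\qed

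\section{Application to exponential random graphs}
We now apply Theorem \ref{sim} to the uniform measure on the graphs with a given density vector. The following lemma passes from graphons back to finite graphs.

\begin{lemma}\label{disc}
For every graphon $U$ there is a weighted graph $M$ with $(\tau(M),S(M))=(\tau(U),S(U))+O(1/N)$. For every weighted graph $M$ there are at least $\exp(N^2S(M)-CN)$ graphs $G$ that have $|\tau(G)-\tau(M)|\le C/N$ and agree with $M$ wherever $M$ is $0$ or $1$.
\end{lemma}

\begin{proof}
By approximation we may take $\Omega$ finite. Give the $N$ vertices independent labels in $\Omega$ with laws $\nu_i$, and consider the expectation of $(\tau,S)$ for the induced weighted graph. When every $\nu_i$ is the measure of $\Omega$, this is $(\tau(U),S(U))+O(1/N)$. Changing one label has effect $O(1/N)$, and mixed differences in two labels are $O(N^{-2})$. So Lemma \ref{round}, applied to $s+2$ unfixed labels, fixes one of them at cost $O(N^{-2})$. Repeat this, and fix the last $s+1$ labels arbitrarily.

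For the second claim, draw independent edges with probabilities $M_\alpha$. Then $\tau(G)$ has mean $\tau(M)+O(1/N)$ and variance $O(N^{-2})$. Also $-\log\mathbb P(G)$ has mean $N^2S(M)$ and variance $O(N^2)$. Apply Chebyshev's inequality.
\end{proof}

\begin{theorem}\label{main}
Let $H_1,\dots,H_s$ be fixed, with $H_1$ an edge, and let $N$ be large in terms of them. Let $f$ be $B$-Lipschitz with $B\ge1$. Let $e\in[0,1]$ and $t\ge0$, and suppose that some $G\in\mathcal G_N$ has $\tau(G)\in K_{e,t}$. Put
\[
\mathcal R=\frac BN\ \text{ if $f$ is linear},\qquad\mathcal R=\frac BN+\min\Big\{\frac{B^2}N,\frac1{\sqrt N}\Big\}\ \text{ otherwise}.
\]
Then, with $C$ depending only on $H_1,\dots,H_s$,
\[
\Psi(K_{e,t})-\frac{CB\log N}N\le\psi_N(K_{e,t})\le\Psi_N(K_{e,t})+\mathcal R\,(\log N)^C.
\]
\end{theorem}

\begin{remark}
Since $\Psi_N\le\Psi$, both variational formulas have error $\tO(\mathcal R)$. The theorem covers an exact edge count ($t=0$) and the unconstrained model ($t=1$). For linear $f$ the error tends to zero when $B=o(N/(\log N)^C)$, whereas Theorem \ref{yin} needs $B$ below $N^{1/8}$.
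\end{remark}

\begin{remark}
The supremum cannot in general be restricted to constant graphons, even for nonnegative parameters, as is done in \cite[Theorem 4.2]{Y}. Take $H_2$ a triangle, $\zeta_1=0$, $e=1/2$ and $t=1/10$. A clique gives $0.6^{3/2}\zeta_2$, while constants give at most $0.6^3\zeta_2+\frac12\log2$, which is smaller for large $\zeta_2$.
\end{remark}

\begin{proof}
We begin with the lower bound. Let $\tau(U)\in K_{e,t}$. Some edge count allowed by the constraint has density within $3/N$ of $t(H_1,U)$. Each graph supplied by Lemma \ref{disc} can be brought to this count by changing $O(N)$ edges. This changes $f(\tau)$ by $O(B/N)$, and each outcome arises from at most $e^{CN\log N}$ graphs. The lower bound follows.

For the upper bound, fix a value $\bt\in K_{e,t}$ of $\tau$ on $\mathcal G_N$, and let $X$ be uniform on the graphs with this value. Let $\Psi_*$ be the supremum of $f(\tau)+S$ over graphons with edge density exactly $t_1$. Mixing with the constant $0$ or $1$ corrects an edge density by $\beta$ at $L^1$ distance $\beta$. Therefore every graphon satisfies
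\begin{equation}\label{fix}
f(\tau(U))+S(U)\le\Psi_*+CB\big(|t(H_1,U)-t_1|+1/N\big)\log N.
\end{equation}
Lemma \ref{disc}, followed by the same correction off the diagonal, gives $\Psi_*\le\Psi_N(K_{e,t})+\tO(B/N)$. There are at most $N^C$ values $\bt$, so it suffices to prove
\begin{equation}\label{goal}
f(\bt)+\Ent(X)/N^2\le\Psi_*+\tO(\mathcal R).
\end{equation}

Consider a component in Lemma \ref{decomp}, and put
\[
\mathcal E=f(\bt)+S(M)-\Psi_*.
\]
Always $\mathcal E\le1$, because graphs are graphons. For $u\ge1/N$ we apply Theorem \ref{sim} with $\eta=1/(uN)$. Here $d=\bt-\tau(M)$, and its first coordinate is zero. Using $M$ itself as the competitor gives
\begin{equation}\label{E1}
\mathcal E\le\tO(B\eta+B\sqrt{\eta D})\le D/3+\tO(B^2\eta).
\end{equation}
Next take $J=1$ and $\delta=\eta(\log N)^{C'}$ with $C'$ large. By \eqref{simeq} and \eqref{fix},
\begin{equation}\label{E2}
\mathcal E\le D/3+\tO(B\eta+\sqrt\eta).
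\end{equation}
If this $\delta$ exceeds $1$, then \eqref{E2} follows from $\mathcal E\le1$.

For linear $f$ we claim that
\begin{equation}\label{E3}
\mathcal E\le\tO(B\eta+\sqrt{B\eta D})\le D/3+\tO(B\eta).
\end{equation}
Put $J_0=\min\{(B^2\eta)^{-1},(B^3\eta D)^{-1/2}\}$. If $J_0<1$, take $J=1$ and $\delta=\max\{\eta,\sqrt{\eta D/B}\}$. Then $\delta\ge B^{-2}$, so both $\eta D/\delta$ and $\sqrt\delta$ are at most $B\delta$, and \eqref{E3} follows. If $J_0\ge1$, take $J=J_0$ and $\delta=B^{-2}$. We obtain
\[
f(\tau(M))+J_0f(d)+S(M)\le\Psi_*+\tO(1/B).
\]
Average this inequality, with weight $1/J_0$, against $f(\tau(M))+S(M)\le\Psi_*$. The result is $\mathcal E\le\tO(1/(BJ_0))$, which is again \eqref{E3}.

Finally, average over the components and over $u$. Lemma \ref{decomp} absorbs the terms $D/3$, and the range $u<1/N$ contributes $O(1/N)$. Since
\[
\int_{1/N}^{1/2}\eta\,du\le\frac{\log N}N,\qquad\int_{1/N}^{1/2}\sqrt\eta\,du\le\frac2{\sqrt N},
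\]
the bounds \eqref{E1}, \eqref{E2} and \eqref{E3} give \eqref{goal}.
\end{proof}

Because nonlinear energies are allowed, other constraints can be imposed through penalties. Let $K^\delta$ be the union of the closed sup-norm balls of radius $\delta$ centered in $K$. Let $K^{-\delta}$ be the set of points whose ball lies in $K$. Empty suprema and logarithms of empty sums are $-\infty$.

\begin{theorem}\label{general}
Let $H_1,\dots,H_s$, $N$ and $f$ be as in Theorem \ref{main}. For every $K\subset\R^s$ and $0<\delta\le1$,
\[
\Psi(K^{-C/N})-\frac{CB}N\le\psi_N(K)\le\Psi_N(K^\delta)+B\delta+(\log N)^C\Big(\frac1{N\delta}+\frac1{\sqrt N}\Big).
\]
\end{theorem}

\begin{remark}
For fixed $B$ and $\delta=N^{-1/\kappa}$, the error vanishes for every $\kappa>1$, in place of $\kappa>8$. We do not claim that this error is optimal for each $\delta$.
\end{remark}

\begin{proof}
The lower bound follows from Lemma \ref{disc}. For the upper bound, fix an attained value $\bt\in K$ and let $X$ be as before. Apply Theorem \ref{main} without constraint to the energy $-|\cdot-\bt|/\delta$. It gives a weighted graph $M$ with
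\[
S(M)-|\tau(M)-\bt|/\delta\ge\Ent(X)/N^2-\epsilon,\qquad\epsilon=\tO\big((N\delta)^{-1}+N^{-1/2}\big).
\]
If $\epsilon\le1/2$, this forces $|\tau(M)-\bt|\le\delta$, because $S\le1/2$. Otherwise let $M$ be any graph with densities $\bt$. In both cases $f(\bt)+\Ent(X)/N^2\le\Psi_N(K^\delta)+B\delta+\epsilon$. Sum over the at most $N^C$ values of $\bt$.
\end{proof}

It remains to show that the two rates in Theorem \ref{main} cannot be improved except in the logarithm.

\begin{theorem}\label{sharp}
Let $H_1,H_2,H_3$ be the edge, the triangle and the four-cycle. Let $N$ be large and $B\ge1$.
\begin{enumerate}
\item[(a)] For $f(\bt)=-Bt_3$ and an attainable edge density $e$ nearest to $1/2$,
\[
\psi_N(K_{e,0})\le\Psi_N(K_{e,0})-cB/N.
\]
\item[(b)] If $B\ge C$, then some $B$-Lipschitz energy satisfies
\[
\psi_N(\R^3)\ge\Psi(\R^3)+c\min\{B^2/N,N^{-1/2}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
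(a) The eigenvalues of a graph with edge density $e$, viewed as a kernel, satisfy $\lambda_1\ge e$ and $\sum\lambda_i^2=e$. Its four-cycle density is therefore at least
\[
\lambda_1^4+(e-\lambda_1^2)^2/N\ge e^4+c/N.
\]
The weighted graph $M$ with equal off-diagonal entries and edge density $e$ has four-cycle density at most $e^4+N^{-3}$. There are at most $\exp(N^2S(M))$ graphs with edge density $e$, and (a) follows.

(b) We may assume $B\le N^{1/4}$. Put $\Delta=t_1^3-t_2$ and $\theta=c_0B/N$, where $c_0$ is small. Let
\[
f=\tfrac B4\min\{\Delta,\theta\}.
\]
The bound on $\Psi$ is a case of the entropy inequality of Radin and Sadun \cite{RS}, and we include the short argument. For a graphon $U$ we have $\lambda_1\ge t_1$, so $\sum_{i\ge2}\lambda_i^2\le\|U\|_2^2-t_1^2\le\|U-\frac12\|_2^2$. As $t_2=\sum\lambda_i^3$, this gives $\Delta\le\|U-\frac12\|_2^3$. Pinsker's inequality yields $S(U)\le\frac12\log2-\Delta_+^{2/3}$. Since $B^3\theta\le1$, we conclude that $\Psi(\R^3)\le\frac12\log2$.

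We now construct many graphs with $\Delta\ge\theta$. Split $[N]$ into $V_1$ and $V_2$, of sizes $N/2+O(1)$, with $|V_1|$ odd. Put independent uniform signs $a_{xy}$ on the pairs meeting $V_1$. For distinct $x,y\in V_2$ put
\[
r_{xy}=\sum_{z\in V_1}a_{xz}a_{yz},\qquad a_{xy}=-b\operatorname{sign}(r_{xy}),\qquad b=C_1\theta\sqrt N.
\]
Let $a$ have zero diagonal, and let $M=(1+a)/2$ off the diagonal. Expanding the densities gives
\[
-8\Delta(M)\le t(H_2,a)+3\E_x(\E_ya_{xy})^2+O(1/N).
\]
The law of $a$ is invariant under reversing all signs at one vertex, so the middle term has mean $O(1/N)$.

In $t(H_2,a)$, the triangles with at least two vertices in $V_1$ have mean zero and variance $O(N^{-3})$. Those inside $V_2$ contribute at most $b^3$. The others contribute $-3bN^{-3}\sum_{x\ne y}|r_{xy}|$. The $|r_{xy}|$, for distinct unordered pairs, are pairwise independent with mean of order $\sqrt N$. Hence, for at least half of the sign choices,
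\[
\Delta(M)\ge cb/\sqrt N-b^3-C/N\ge2\theta.
\]
For the last inequality we take $C_1$ large, then $c_0$ small, and then $B$ above a large constant.

Apply the second part of Lemma \ref{disc} to each such $M$. The resulting families of graphs are disjoint and have $\Delta\ge\theta$. Since $h((1+b)/2)\ge\log2-b^2$,
\[
\psi_N(\R^3)\ge\tfrac12\log2+\frac{B\theta}4-C_1^2N\theta^2-\frac CN\ge\tfrac12\log2+\frac{cB^2}N.\qedhere
\]
\end{proof}

\end{document}
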